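# The Minimax Regret of Goal-Conditioned Hierarchical Reinforcement Learning with Sparse Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider goal-conditioned Hierarchical Reinforcement Learning (HRL) with a sparse reward and a known decomposition, where one low-level policy must serve all copies of a sub-task. The regret bound of Drappo et al. (2025) for this problem grows linearly with the number of episodes $K$ as soon as every high-level plan can fail. We remove the linear term and determine the minimax regret. Our algorithm has regret $\tilde O(\sqrt{udK}+\sqrt{\Delta DK}+D)$. Here $d$ and $D$ count the state-action pairs and the possible transitions of the distinct low-level MDPs, $u$ is the failure probability of the best hierarchical policy, and $\Delta\le u$ is the value lost by sharing the low-level policy. The horizons and the numbers of sub-goals and high-level states appear only in logarithms. We prove that each of the three terms is necessary. The algorithm solves a hard planning problem, and we show that this is unavoidable unless NP = RP. For polynomial-time algorithms, we identify the best possible coefficient of the linear term.

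## 1 INTRODUCTION

This paper concerns finite-horizon Markov Decision Processes (MDPs) in which the only reward is given for reaching a goal. Such tasks are often assembled from a few components that occur many times, like the rooms of a maze. Goal-conditioned HRL exploits this repetition. A high-level policy names a sub-goal, and a low-level policy, which does not know which copy of a room it is in, chooses the actions.

Drappo et al. (2025) proposed an algorithm, GHRL, that learns both policies at once. They bound its regret by the total low-level regret plus a term that charges every instructed sub-goal with the probability that even an optimal policy misses it. In a stochastic environment this term is typically linear in the number of episodes. The difficulty is that a miss need not be fatal. A good low-level policy should fail in ways from which the agent can recover, and different copies of a room may disagree about which ways these are.

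Our main result is a sublinear bound on the same regret, with no assumption on what follows a miss (see Theorem 4.1). It is, up to constants and an additive logarithm, never worse than the earlier bound. A matching lower bound (see Theorem 4.3) shows that disagreement between copies has a statistical price: the regret is governed by the number of possible transitions, which can be quadratic in the number of low-level states. Disagreement also has a computational price. In polynomial time the linear term can be reduced to $K$ times the failure probability of the best plan (see Corollary 4.2), and no smaller multiple is achievable unless NP = RP (see Theorem 4.4).

## 2 RELATED WORK

For monolithic MDPs with $S$ states, $A$ actions and total reward at most one, Zhang et al. (2021) obtain regret $\tilde O(\sqrt{SAK}+S^2A)$. Zhou et al. (2026) remove the logarithmic dependence on the horizon and ask whether an additive term superlinear in $S$ is necessary. We show that an $S^2A$ term is necessary for hierarchical policies, which does not settle the monolithic question. A quadratic dependence on $S$ is also known for reward-free exploration (Jin et al., 2020), whereas our reward is fixed and known.

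In HRL, Fruit and Lazaric (2017) take the low-level policies as given. Drappo et al. (2024) learn both levels, with constants that depend on the coverage of the learned policies. Wen et al. (2020) and Asadi et al. (2019) pool samples across equivalent parts of an MDP, as we do. The former bound the Bayesian regret and the latter treat the average-reward setting. Neither competes with the best goal-conditioned pair while playing such pairs. Jonsson et al. (2026) bound the sample complexity of learning both levels. Their bound is polynomial in the horizons, and it assumes that a nearly optimal low-level policy ends in nearly the same distribution of states as an optimal one. Optimistic maximum likelihood (Wang et al., 2025) is horizon-free for general model classes, but it pays the product of an eluder dimension and a log-covering number, which here is of order $dD$. The closest work is Drappo et al. (2025), whose model and regret we adopt.

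Several of our tools are borrowed. The monotone bonus is due to Zhang et al. (2021), and centring the estimation error at the optimal value function goes back to Azar et al. (2017). The lower bound combines the hidden-arm argument of Auer et al. (2002) with a second-moment computation of the kind used for planted partitions (Mossel et al., 2015). The idea of encoding a truth assignment in a policy that cannot see its context is due to Littman (1994).

## 3 PROBLEM SETTING

We recall the model (Sec. 3.1), illustrate it (Sec. 3.2), and state the objective together with the bound to be improved (Sec. 3.3). Appendix A lists the notation.

### 3.1 Hierarchical MDP

**Low level.** There are $L$ low-level MDPs $M_{l,i}$. The $i$-th has states $\mathcal S_{l,i}$, absorbing sub-goals $\mathcal E_i$ and actions $\mathcal A_o$. For a triple $z=(i,s,a)$ with $s\in\mathcal S_{l,i}$, the next state has an unknown law $p_z$ on $\mathcal S^+_{l,i}=\mathcal S_{l,i}\cup\mathcal E_i$, with support size $\Gamma_z$. We write $A_h=\sum_i|\mathcal E_i|$ and $d=A_o\sum_iS_{l,i}$. We let $D$ be a known upper bound on $\sum_z\Gamma_z$. One can always take $D=A_o\sum_iS_{l,i}S^+_{l,i}$, and $D=O(d)$ suffices in a grid world.

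**High level.** We call the $S_h$ high-level states *rooms*. The goal room is absorbing, and every other room $s_h$ is a copy of $M_{l,\phi(s_h)}$. An episode has a fixed start and consists of $H_h-1$ low-level episodes of $H_l-1$ transitions each. We put $H=(H_h-1)(H_l-1)$.

If a low-level episode ends in a sub-goal $e$, instructed or not, the agent moves to the room $s_h'=\psi(s_h,e)$ and starts from the entry state $\rho_{l,\phi(s_h')}(e)$. If it ends in no sub-goal, the agent continues from where it is. Any other known deterministic rule could be used instead. The reward is 1 if the episode ends in the goal room and 0 otherwise. The maps $\phi,\psi,\rho$ are known.

**Policies.** In a *pair* $\pi=(\nu,\mu)$, the high-level policy $\mu$ picks a sub-goal given the room, the starting state and the high-level time $t_h$. The low-level policy picks the action $\nu(i,s_l,e,t_l)$, and it does not see the room. Both are deterministic. Drappo et al. leave the clocks implicit. Eq. (4) and our lower bounds also hold for pairs that ignore the clocks.

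A *plan* is a sequence of at most $H_h-1$ sub-goals that leads to the goal room if none is missed. We assume that a plan exists.

**Situations.** A *situation* $x=(t_h,t_l,s_h,s_l,e)$ records the clocks, the room, the low-level state and the instructed sub-goal. A *decision* $c$ is an action, together with the choice of $e$ when $t_l=1$. An episode is then a sequence $x_1,\dots,x_{H+1}$, and a pair is a particular Markov policy on situations. We denote its value by $V^\pi$.

A step taken from a sub-goal state or in the goal room is *idle*: its successor is known. Any other step draws an outcome $o\sim p_z$, where $z=(\phi(s_h),s_l,a)$, and the next situation is a known function of $(x,c,o)$. For a function $W$ on situations, $W_{x,c}(o)$ is its value at that next situation.

**Three benchmarks.** Let $v^\circ$ be the largest probability of completing a plan without a miss. Let $v^*$ be the value of the best pair $\pi^*$. Let $v^\dagger=V^\dagger(x_1)$ be the optimal value over all policies on situations. Then $v^\circ\le v^*\le v^\dagger$, and we define

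$$f=1-v^\circ,\qquad u=1-v^*,\qquad \Delta=v^\dagger-v^*,\qquad\text{so that}\quad \Delta\le u\le f .$$

The gap $\Delta$ is the counterpart of the structural gap $\Delta_{struct}$ of Drappo et al., measured inside the decomposed MDP.

### 3.2 A simple example

Take $H_l=H_h=2$ and a room with one state and three sub-goals. Two sub-goals lead to the goal and the third leads to a trap. The three actions have outcome laws $(\frac12,0,\frac12)$, $(0,\frac12,\frac12)$ and $(\frac25,\frac25,\frac15)$. Here $f=\frac12$, $u=\frac15$ and $\Delta=0$.

The last action is the best one for the task, yet it is strictly sub-optimal for every sub-goal. A method whose low-level regret is sublinear therefore loses $0.3K-o(K)$. This is the gap between recursive and hierarchical optimality (Dietterich, 2000). It shows that a sharper analysis of GHRL cannot remove the linear term.

### 3.3 Learning in a Hierarchical MDP

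**Regret.** Before episode $k$, the learner commits to a pair $\pi_k$. As in Drappo et al. (2025, Eq. 4), its regret is

$$R^h(K)=\sum_{k=1}^K\big(v^*-V^{\pi_k}(x_1)\big).$$

**The earlier bound.** GHRL runs an optimistic low-level algorithm $\mathfrak B$ for each $(i,e)$. It follows the plan with the largest product of optimistic low-level values and discards everything after the first miss. Let $V^*_{l,i}(s,e)$ be the largest probability of reaching $e$ from $s$ within a low-level episode. Theorem 4.1 of Drappo et al. bounds the regret of GHRL by

$$U_{\mathfrak B}=\sum_{i=1}^L\sum_{e\in\mathcal E_i}\Big(R^l_{\mathfrak B}(i,e)+2N(i,e)\max_{s}\big(1-V^*_{l,i}(s,e)\big)\Big).\tag{1}$$

Here $N(i,e)$ counts the low-level episodes run for $(i,e)$, $R^l_{\mathfrak B}(i,e)$ is the regret of $\mathfrak B$ in them, and $s$ ranges over the possible starting states. With UCBVI, their bound on the total low-level regret is $\tilde O\big(\sqrt{A_oA_h\max_iS^+_{l,i}H_lH_hK}\big)$.

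The quantity $U_{\mathfrak B}$ is at least the sum of the conditional miss probabilities of these low-level episodes. Every plan is missed with probability at least $f$, so $\mathbb E[U_{\mathfrak B}]\ge fK$ after $K$ episodes.

## 4 MAIN RESULT

We first describe our algorithm, Joint HRL (JHRL), and bound its regret. We then give a polynomial-time counterpart and two lower bounds.

JHRL scores a pair by its chance of reaching the final goal, recoveries included. Let $N_z$ be the number of stored outcomes of $z$, pooled over rooms and sub-goals. Let $\hat p_z$ be their empirical law, which is arbitrary if $N_z=0$. Set

$$\iota=\ln\frac{12KH^2S_hA_hD}{\delta},\qquad b_z=3\sqrt{\frac{\iota}{\max\{1,N_z\}}}.$$

For a law $p$ and a function $g$, write $pg$ for the mean and $\sigma_p(g)$ for the standard deviation, and define

$$F_b(p,g)=\min\big\{1,\ pg+b\max\{\sigma_p(g),b\}\big\}.\tag{2}$$

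The optimistic value $\tilde V^\pi$ equals the reward on final situations. Elsewhere it is defined backwards by

$$\tilde V^\pi(x)=F_{b_z}\big(\hat p_z,\tilde V^\pi_{x,\pi(x)}\big),\tag{3}$$

where $z$ is the triple used by $\pi$ at $x$. On idle steps we take $\hat p_z=p_z$ to be the known point mass and $b_z=0$.

**Algorithm 1** Joint HRL (JHRL)

1. **Input:** $K$, $\delta$, $D$, the decomposition, and a low-level algorithm $\mathfrak B$.
2. **Warm-up:** run GHRL with $\mathfrak B$ until $\lceil\iota^2D\rceil$ episodes have contained a miss, or until no episodes remain.
3. Set $N_z=0$ for all $z$.
4. In each remaining episode, play a pair $\pi_k\in\arg\max_\pi\tilde V^\pi(x_1)$ to the end, and store every outcome.

Throughout, $C$ and $c$ denote positive universal constants.

**Theorem 4.1.** *For every decomposition, every low-level algorithm $\mathfrak B$, every $K$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ the regret of JHRL satisfies both*

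$$R^h(K)\le C\Big(\iota\sqrt{udK}+\iota\sqrt{\Delta DK}+\iota^2D\Big)\tag{4}$$

*and*

$$R^h(K)\le C\,\big(U_{\mathfrak B}+uK+\iota\big),\tag{5}$$

*where $U_{\mathfrak B}$ is evaluated over the warm-up only.*

Eq. (4) is the new guarantee. The algorithm does not need to know $u$ or $\Delta$. Eq. (5) shows that little is given up, since $uK\le fK$ and the bound (1) for a full run of GHRL has mean at least $fK$. The warm-up is needed only for Eq. (5).

The proof, in Appendix D, rests on two observations. First, optimism is required only for the single pair $\pi^*$, so the bonus does not depend on $\Gamma_z$. Second, the chosen pair can overfit the data, but only through the difference $\tilde V^{\pi_k}-V^\dagger$. The total variance of this difference along an episode is of order $\Delta$ plus the estimation error itself.

Step 4 searches over all pairs. The same analysis also covers a polynomial-time method. Let $\mathfrak B_0$ be the low-level algorithm that runs backward induction for each $(i,e)$ with the backup (2) and the pooled estimates $\hat p_z$.

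**Corollary 4.2.** *GHRL with $\mathfrak B_0$ runs in polynomial time, and with probability at least $1-\delta$,*

$$R^h(K)\le (f-u)K+C\Big(\iota\sqrt{fdK}+\iota^2D\Big).$$

The remaining linear term is exactly the value of recovering from misses. It vanishes when misses are fatal.

We next show that no term of Eq. (4) can be improved beyond logarithmic factors.

**Theorem 4.3.** *Let $L$ and $S\ge8$ be powers of two, let $A_o\ge4$, and let $n$ be an integer with $1\le n\le S$. Put $d_0=LSA_o$ and $D_0=nd_0$. Let $H_l\ge\log_2S+5$, $H_h\ge\log_2L+3$ and $0\le\bar\Delta\le\bar u\le\bar f\le\frac12$. For every $K$ and every, possibly randomised, algorithm that plays pairs, there is a decomposition on which*

$$\mathbb E[R^h(K)]\ge c\,\min\Big\{\bar fK,\ \sqrt{\bar ud_0K}+\sqrt{\bar\Delta D_0K}+D_0\Big\}.$$

*This decomposition has $O(L)$ rooms and $L+2$ low-level MDPs, each with $O(S)$ states and at most six sub-goals. It satisfies $d=O(d_0)$, $\sum_z\Gamma_z=O(D_0)$, $\Delta\le\bar\Delta$, $u\le\bar u$ and $f\le\bar f$.*

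Theorems 4.1 and 4.3 match whenever $\bar fK\ge D_0$. For $\bar f=\frac12$ they match at every $K$, and the minimax regret is

$$\tilde\Theta\Big(\min\big\{K,\ \sqrt{udK}+\sqrt{\Delta DK}+D\big\}\Big).$$

Finally, the coefficient of $fK$ in Corollary 4.2 cannot be lowered in polynomial time.

**Theorem 4.4.** *Fix rationals $f\in(0,\frac12]$ and $\gamma\in(0,1)$, and a polynomial $P$. Suppose that a randomised algorithm outputs its pairs as tables, in time polynomial in $K$ and the size of the decomposition. Suppose also that $\mathbb E[R^h(K)]\le(1-\gamma)fK$ at $K=P(\text{size})$ on every decomposition with $1-v^\circ=f$. Then NP = RP. This holds even if the algorithm is given the transitions.*

Both lower bounds are proved in Appendix E.

## 5 DISCUSSION

With a sparse reward, the worst-case regret of monolithic learning on $S_o$ states is of order $\sqrt{S_oA_oK}$ for large $K$, up to logarithms (Zhang et al., 2021). Write $\Gamma=D/d$. Once the additive term is negligible, Eq. (4) gives

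$$\frac{R^h(K)}{\sqrt{S_oA_oK}}=\tilde O\left(\sqrt{(u+\Delta\Gamma)\,\frac{\sum_iS_{l,i}}{S_o}}\right).$$

Drappo et al. compare the two approaches when the best pair is optimal, so that $\Delta=0$. In that case the hierarchy helps as soon as $\sum_iS_{l,i}\ll S_o$, that is, as soon as rooms repeat often. Their condition carries an additional factor $\max_i|\mathcal E_i|$, which is therefore unnecessary.

When $\Delta$ is a constant, sharing can be costly. Take $L=1$, $n=S$, $\bar\Delta=\frac12$ and the shortest horizons in Theorem 4.3. The regret is then $\Omega(S\sqrt{A_oK})$ for $K\ge S^2A_o$. The square-root term in the earlier bound is only $\tilde O(\sqrt{SA_oK})$. Hence no algorithm that plays pairs satisfies that bound with its linear term simply deleted.

The results also show when the linear term is real. In the worst case, every algorithm pays order $fK$ during the first $D/f$ episodes, even if the best pair never fails. After that point the term can be avoided, but not in polynomial time unless NP = RP.

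## 6 CONCLUSION

We have determined, up to logarithmic factors, the regret of jointly learning a high-level policy and a shared goal-conditioned low-level policy under a sparse reward. The lower bounds concern learners that play pairs. They do not apply if the low-level action may depend on the room. We have not determined the exact rate when both $f$ and $fK/D$ are small, and we report no experiments. A natural next step is to find classes of decompositions on which step 4 of JHRL is tractable.

## A NOTATION

| Symbol | Meaning |
|---|---|
| $z$, $p_z$, $\Gamma_z$ | a triple $(i,s,a)$, its outcome law, its support size |
| $d$, $D$ | number of triples, upper bound on $\sum_z\Gamma_z$ |
| $v^\circ$, $v^*$, $v^\dagger$ | value of the best plan, pair, and unrestricted policy |
| $f$, $u$, $\Delta$ | $1-v^\circ$, $1-v^*$, $v^\dagger-v^*$ |
| $W_{x,c}(o)$ | value of $W$ after decision $c$ at $x$ with outcome $o$ |
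| $b_z$, $\beta_z$ | bonus scale, and $\beta_z=b_z\sqrt{\Gamma_z}$ (both 0 on idle steps) |

## B USEFUL DEFINITIONS

We realise the stored outcomes of each triple $z$ as the successive entries of an i.i.d. sequence with law $p_z$. This does not change the law of the interaction.

Within an episode, let $b_t$ and $\beta_t$ be the values of $b_z$ and $\beta_z$ for the triple used at step $t$, computed from the counts at the start of the episode. Define

$$\zeta=\mathbb E\min\Big\{1,\sum_{t=1}^Hb_t^2\Big\},\qquad \xi=\mathbb E\min\Big\{1,\sum_{t=1}^H\beta_t^2\Big\},$$

where the expectations are conditional on the earlier episodes. Note that $\zeta\le\xi$.

We use three standard inequalities. In the first two, $N$ i.i.d. variables in $[0,1]$ have mean $m$ and standard deviation $\sigma$, and their empirical law has mean $\hat m$ and standard deviation $\hat\sigma$.

- **(F1)** (Bernstein.) With probability at least $1-2e^{-\iota}$, $|\hat m-m|\le\sigma\sqrt{2\iota/N}+\iota/N$.
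- **(F2)** (Audibert et al., 2009, Theorem 1.) With probability at least $1-3e^{-\iota}$, $|\hat m-m|\le\hat\sigma\sqrt{2\iota/N}+3\iota/N$.
- **(F3)** Let $Z_k\in[0,1]$ be a finite adapted sequence with conditional means $\bar Z_k$. Each of the inequalities $\sum\bar Z_k\le2\sum Z_k+2\iota$ and $\sum Z_k\le2\sum\bar Z_k+\iota$ holds with probability at least $1-e^{-\iota}$.

(F3) follows from Markov's inequality, since the conditional means of $e^{-Z_k}$ and $e^{Z_k}$ are at most $e^{-\bar Z_k/2}$ and $e^{2\bar Z_k}$.

## C OPTIMISM

The first lemma is essentially due to Zhang et al. (2021).

**Lemma C.1.** *On functions with values in $[0,1]$, the map $g\mapsto F_b(p,g)$ is non-decreasing. Moreover, $\lambda F_b(p,g)\le F_b(p,\lambda g)$ for $\lambda\in[0,1]$.*

*Proof.* Let $g\le g'$ and $g_\theta=g+\theta(g'-g)$. The map $\theta\mapsto pg_\theta+b\max\{\sigma_p(g_\theta),b\}$ is Lipschitz on $[0,1]$. Where $\sigma_p(g_\theta)>b$, its derivative is

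$$\sum_op(o)\,(g'-g)(o)\Big[1+b\,\frac{g_\theta(o)-pg_\theta}{\sigma_p(g_\theta)}\Big]\ge0 .$$

At any other interior point of differentiability, the maximum takes its least possible value and so has derivative zero. The map is therefore non-decreasing. The second claim follows from $\lambda\max\{\sigma,b\}\le\max\{\lambda\sigma,b\}$. ∎

**Lemma C.2.** *With probability at least $1-2\delta/3$, the following holds in every episode, for every non-idle $(x,c)$ whose triple $z$ has $N_z\ge1$. We omit the subscript $z$. For $g\in\{V^{\pi^*}_{x,c},V^\dagger_{x,c}\}$,*

$$|\hat pg-pg|\le b\max\{\sigma_{\hat p}(g),b\}.\tag{6}$$

*For all functions $g$ with values in $[-1,1]$,*

$$|\hat pg-pg|\le\beta\sigma_p(g)+\beta^2,\qquad b\max\{\sigma_{\hat p}(g),b\}\le2b\sigma_p(g)+\beta^2.\tag{7}$$

*Proof.* There are at most $HS_hA_hd$ non-idle choices of $(x,c)$. For every sample size $N\le KH$, apply (F2) to the two fixed functions attached to each choice. Apply (F1) to the indicator of each possible outcome of each triple. The total failure probability is at most $KH(6HS_hA_hd+2D)e^{-\iota}\le2\delta/3$.

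Eq. (6) follows from (F2) because $\sqrt2/3+1/3\le1$.

For Eq. (7), put $h=g-pg$, so that $|h|\le2$. By (F1) and the Cauchy–Schwarz inequality,

$$|\hat pg-pg|\le\sum_{o:\,p(o)>0}\Big(\sqrt{\tfrac{2p(o)\iota}{N}}+\tfrac\iota N\Big)|h(o)|\le\sqrt{\tfrac{2\Gamma\iota}{N}}\,\sigma_p(g)+\tfrac{2\Gamma\iota}N\le\beta\sigma_p(g)+\beta^2.$$

(F1) also gives $\hat p(o)\le2p(o)+3\iota/(2N)$. Hence $\sigma^2_{\hat p}(g)\le\hat p(h^2)\le2\sigma_p^2(g)+\beta^2$. Since $b\le\beta$, we get $\max\{\sigma_{\hat p}(g),b\}\le2\sigma_p(g)+\beta$, and the second inequality follows. ∎

**Lemma C.3.** *On the event of Lemma C.2, $\tilde V^{\pi_k}(x_1)\ge v^*$ in every episode after the warm-up.*

*Proof.* We show $\tilde V^{\pi^*}\ge V^{\pi^*}$ by backward induction. Idle steps preserve the inequality. If $N_z=0$, then $b_z\ge1$ and the backup equals 1. Otherwise, with $c=\pi^*(x)$, Lemma C.1 and Eq. (6) give

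$$\tilde V^{\pi^*}(x)\ge F_{b_z}\big(\hat p_z,V^{\pi^*}_{x,c}\big)\ge p_zV^{\pi^*}_{x,c}=V^{\pi^*}(x).$$

The claim follows because $\pi_k$ maximises $\tilde V^\pi(x_1)$. ∎

## D PROOF OF THEOREM 4.1 AND COROLLARY 4.2

We first bound the regret of one episode.

**Lemma D.1.** *Fix an episode in which Eq. (7) holds and Eq. (6) holds for $V^\dagger$. Let $\pi$ be the policy played. Let $W$ take values in $[0,1]$, equal the reward on final situations, and satisfy*

$$W(x)\le F_{b_z}\big(\hat p_z,W_{x,\pi(x)}\big)\tag{8}$$

*at every non-final situation that $\pi$ can reach. If $V^\pi(x_1)\le v\le\min\{W(x_1),v^\dagger\}$, then*

$$v-V^\pi(x_1)\le8\sqrt{(1-v)\zeta}+10\sqrt{(v^\dagger-v)\xi}+152\,\xi .$$

*Proof.* For a function $h$ on situations, let $p_th$ and $\sigma_t(h)$ be the conditional mean and standard deviation of $h(x_{t+1})$ given $x_t$. Let $\tau$ be the first $t\le H$ with $\beta_1^2+\dots+\beta_t^2\ge1$, and let $\tau=H+1$ if there is none. Then

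$$\mathbb E\sum_{t<\tau}b_t^2\le\zeta,\qquad\mathbb E\sum_{t<\tau}\beta_t^2\le\xi,\qquad\mathbb P(\tau\le H)\le\xi .$$

The event $\{t<\tau\}$ is determined by $x_1,\dots,x_t$. Hence, for every $h$,

$$\mathbb E\sum_{t<\tau}\big(h(x_t)-p_th\big)=h(x_1)-\mathbb Eh(x_\tau).\tag{9}$$

*One step.* Put $G=W-V^\dagger$ and $\eta_t=W(x_t)-p_tW$. A non-idle step before $\tau$ has $\beta_t<1$, so its count is positive. By Eq. (8), $\eta_t$ is at most the sum of three terms: the estimation error on $V^\dagger$, the estimation error on $G$, and the bonus of $W$. By Eqs. (6) and (7), these are at most

$$2b_t\sigma_t(V^\dagger)+\beta_t^2,\qquad\beta_t\sigma_t(G)+\beta_t^2,\qquad2b_t\sigma_t(W)+\beta_t^2 .$$

Since $\sigma_t(W)\le\sigma_t(V^\dagger)+\sigma_t(G)$ and $b_t\le\beta_t$,

$$\eta_t\le\omega_t:=4b_t\sigma_t(V^\dagger)+3\beta_t\sigma_t(G)+3\beta_t^2 .$$

This also holds on idle steps. Define $Y=\xi+\mathbb E\sum_{t<\tau}\omega_t$.

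*The regret is at most $Y$.* When $\tau=H+1$, $W(x_\tau)$ is the reward. Thus $|\mathbb EW(x_\tau)-V^\pi(x_1)|\le\xi$, and Eq. (9) gives

$$v-V^\pi(x_1)\le W(x_1)-V^\pi(x_1)\le Y.\tag{10}$$

Since $W(x_1)\ge V^\pi(x_1)$, Eq. (9) also gives $\mathbb E\sum_{t<\tau}\eta_t\ge-\xi$. Combining this with $|\eta_t|\le2\omega_t-\eta_t$ yields

$$\mathbb E\sum_{t<\tau}|\eta_t|\le2Y-\xi.\tag{11}$$

*Variance of $V^\dagger$.* The function $J=1-V^\dagger$ satisfies $0\le J(x_t)\le p_tJ$. Hence $\sigma_t^2(V^\dagger)\le p_t(J^2)-J(x_t)^2$. Summing over the whole episode and using Eq. (10),

$$\mathbb E\sum_{t<\tau}\sigma_t^2(V^\dagger)\le1-V^\pi(x_1)\le1-v+Y.\tag{12}$$

*Variance of $G$.* Let $\gamma_t=V^\dagger(x_t)-p_tV^\dagger\ge0$. Then $\mathbb E\sum_{t\le H}\gamma_t=v^\dagger-V^\pi(x_1)\le v^\dagger-v+Y$. Since $|G|\le1$ and $G(x_t)-p_tG=\eta_t-\gamma_t$,

$$\sigma_t^2(G)\le p_t(G^2)-G(x_t)^2+2|\eta_t|+2\gamma_t .$$

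The function $G$ vanishes on final situations, so $\mathbb E\,G(x_\tau)^2\le\xi$. Eqs. (9) and (11) now give

$$\mathbb E\sum_{t<\tau}\sigma_t^2(G)\le2(v^\dagger-v)+6Y.\tag{13}$$

*Conclusion.* By the Cauchy–Schwarz inequality, Eqs. (12) and (13), and $\zeta\le\xi$,

$$\begin{aligned}Y&\le4\sqrt{\zeta(1-v+Y)}+3\sqrt{\xi\big(2(v^\dagger-v)+6Y\big)}+4\xi\\&\le4\sqrt{(1-v)\zeta}+5\sqrt{(v^\dagger-v)\xi}+12\sqrt{\xi Y}+4\xi .\end{aligned}$$

Use $12\sqrt{\xi Y}\le Y/2+72\xi$, rearrange, and apply Eq. (10). ∎

**Lemma D.2.** *With probability at least $1-2e^{-\iota}$, the sums over the episodes whose outcomes are stored satisfy $\sum_k\zeta_k\le56\,\iota^2d$ and $\sum_k\xi_k\le56\,\iota^2D$.*

*Proof.* Let $N_z^k$ be the count of $z$ before episode $k$, and let $m_z^k=N_z^{k+1}-N_z^k$. For any weights $w_z\ge1$,

$$\min\Big\{1,\sum_z\frac{w_zm_z^k}{\max\{1,N_z^k\}}\Big\}\le2\sum_zw_z\min\Big\{1,\frac{m_z^k}{1+N_z^k}\Big\}\le3\sum_zw_z\ln\frac{1+N_z^{k+1}}{1+N_z^k}.$$

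The sum over $k$ telescopes to at most $3\ln(1+KH)\sum_zw_z\le3\iota\sum_zw_z$. Take $w_z=9\iota$ and then $w_z=9\iota\Gamma_z$, and apply (F3) in each case. ∎

**Proof of Theorem 4.1.** Let $M\le\lceil\iota^2D\rceil$ be the number of warm-up episodes with a miss. A plan completed without a miss earns reward 1. The regret of a warm-up episode is therefore at most its conditional miss probability. By (F3), the warm-up regret is at most $2M+2\iota$.

The conditional miss probabilities of the low-level episodes of the warm-up sum to at most $U_{\mathfrak B}$. A second use of (F3) gives $M\le2U_{\mathfrak B}+\iota$.

After the warm-up, Lemma C.3 lets us apply Lemma D.1 with $W=\tilde V^{\pi_k}$ and $v=v^*$. By the Cauchy–Schwarz inequality and Lemma D.2, the regret of this phase is at most

$$C\big(\iota\sqrt{udK}+\iota\sqrt{\Delta DK}+\iota^2D\big).\tag{14}$$

Adding the warm-up regret proves Eq. (4).

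Since $\Delta\le u$ and $d\le D$, the quantity (14) is $O(uK+\iota^2D)$. The second phase takes place only if $M\ge\iota^2D$. The total regret is therefore $O(M+uK+\iota)$, which proves Eq. (5). The events used fail with probability at most $2\delta/3+4e^{-\iota}\le\delta$. ∎

**Proof of Corollary 4.2.** Algorithm $\mathfrak B_0$ sets $\tilde V_{i,t_l}(s,e)=\mathbb I\{s=e\}$ if $s$ is a sub-goal or $t_l=H_l$. Otherwise it sets

$$\tilde V_{i,t_l}(s,e)=\max_aF_{b_z}\big(\hat p_z,\tilde V_{i,t_l+1}(\cdot,e)\big),\qquad z=(i,s,a),$$

and it acts greedily. The plan with the largest product of these values is found by backward induction over rooms, entry states and high-level times. Both computations take polynomial time.

Let $M^\circ$ be the process in which a miss sends the agent to an idle state with reward 0. GHRL stores exactly the outcomes that occur in $M^\circ$. After a success the next situation is deterministic, so backward induction shows that the unrestricted optimal value of $M^\circ$ is $v^\circ$.

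Apply Lemma C.2 to $M^\circ$, with the optimal low-level value functions in place of $V^{\pi^*}$. The union bound is no larger. The induction of Lemma C.3, applied at the optimal actions, shows that $\tilde V$ dominates the optimal low-level values.

Along the chosen plan, define $W(x)=\lambda\,\tilde V_{i,t_l}(s_l,e)$. Here $e$ is the current sub-goal and $\lambda$ is the product of the optimistic values of the later ones. Set $W=1$ in the goal room and $W=0$ after a miss. The second part of Lemma C.1 gives Eq. (8), and the choice of plan gives $W(x_1)\ge v^\circ$.

Lemmas D.1 and D.2, with $v=v^\dagger=v^\circ$, bound the regret in $M^\circ$ by $C(\iota\sqrt{fdK}+\iota^2D)$. The true value of a pair is at least its value in $M^\circ$, and $v^*-v^\circ=f-u$. ∎

## E PROOF OF THEOREMS 4.3 AND 4.4

In our construction, each of $d_0$ state-action pairs defines a weighted formula, and the shared low-level policy acts as a truth assignment. One formula is easier to satisfy than the others. Recognising it takes a number of samples proportional to its number of clauses.

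### E.1 The construction

Let $q=\log_2S$, $m=64n$, $\kappa\in(0,\frac12]$ and $\epsilon\in(0,1]$. A *graph* is a list of $m$ edges $(\alpha_j,\alpha_j')\in\{1,\dots,n\}\times\{n+1,\dots,2n\}$. We call its $2n$ vertices *variables*.

**Test MDPs.** There are $L$ test MDPs, all built on the same graph. Each has four sub-goals $0,1,2,3$ and three entry states $s_A,s_B,s_C$. Where fewer than $A_o$ moves are listed, the other actions duplicate a listed move.

- From $s_C$ the agent moves to a *hub*. From $s_A$ and $s_B$ it moves to the hub with probability $\frac12$.
- The hub has four moves. Move 0 leads to sub-goal 0. Moves 1, 2 and 3 lead to a uniform element of $J_1=\{1,2\}$, $J_2=\{1,3\}$ and $J_3=\{2,3\}$, respectively.
- With the remaining probability, $s_A$ leads to the root of a complete binary tree with $S$ leaves, in which the action selects the child. Each action at a leaf is an *arm* $z$, with a sign vector $y^z\in\{\pm1\}^m$. There are $d_0$ arms in total.
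- Arm $z$ leads to the *clause state* $(j,\theta,\theta')\in[m]\times\{\pm1\}^2$ with probability $(1-\epsilon y^z_j\theta\theta')/(4m)$. From there the agent chooses one of the *literal states* $(\alpha_j,\theta)$ and $(\alpha_j',\theta')$.
- With the remaining probability, $s_B$ leads through a chain of $q+1$ states to a *variable state* $\alpha$, drawn as a uniform endpoint of a uniform edge. From there the agent chooses one of the literal states $(\alpha,1)$ and $(\alpha,-1)$.
- At a literal state the agent either *accepts*, reaching sub-goal 1, or *rejects*, reaching sub-goal 2.

The hub is visited only at time 2, and literal states only at time $q+4$. At these states, the clock therefore reveals nothing about the entry state.

**Rooms.** A *junction* has one state and two sub-goals, between which the action chooses. A binary tree of junction rooms lets the agent pick $i\in[L]$ and leads to the $i$-th *dispatcher* room. A dispatcher has one state and six sub-goals. Whatever the action, it leads to the goal with probability $1-\kappa$. Otherwise it leads to one of five copies of the $i$-th test MDP:

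| Room | Probability | Entry state | Safe sub-goals |
|---|---|---|---|
| A | $\kappa/6$ | $s_A$ | $\{0,1\}$ |
| B | $2\kappa/6$ | $s_B$ | $\{0,2\}$ |
| C$_r$, for $r=1,2,3$ | $\kappa/6$ each | $s_C$ | $J_r$ |

Safe sub-goals lead to the goal. The others lead to a trap, which is a junction room whose sub-goals both lead back to it.

Every sub-goal can be reached from every entry state of its MDP. The direct plan gives $f\le\kappa$. Since $n\le S$, the sizes are as stated in Theorem 4.3.

Every pair *selects* exactly one arm: the junctions determine $i$, and the sub-goal instructed in room A determines a path through the tree and an action at the leaf. Define

$$\operatorname{sat}(y)=\max_{w\in\{\pm1\}^{2n}}\frac1m\sum_{j=1}^my_jw_{\alpha_j}w_{\alpha_j'}\in[0,1].$$

**Lemma E.1.** *The largest value of a pair that selects $z$ is $1-\frac\kappa{48}\big(1-\epsilon\operatorname{sat}(y^z)\big)$.*

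*Proof.* Let $\ell_A,\ell_B,\ell_1,\ell_2,\ell_3$ be the probabilities of an unsafe sub-goal in the five rooms. Put $\ell=\ell_A+2\ell_B+\ell_1+\ell_2+\ell_3$. The value of the pair is $1-\kappa\ell/6$. We show that the least possible $\ell$ is $\frac18(1-\epsilon\operatorname{sat}(y^z))$.

Read the clause $(j,\theta,\theta')$ as "$w_{\alpha_j}=\theta$ or $w_{\alpha'_j}=\theta'$". An assignment $w$ violates exactly one clause per edge. Arm $z$ therefore draws a violated clause with probability

$$\operatorname{viol}(w)=\frac14\Big(1-\frac\epsilon m\sum_jy_j^zw_{\alpha_j}w_{\alpha'_j}\Big).$$

Call hub move 0 correct in rooms A and B, and hub move $r$ correct in room C$_r$. An incorrect move is unsafe with probability at least $\frac12$. If some room uses an incorrect move, then $\ell\ge\frac14$, which exceeds the claimed minimum.

Otherwise, all four hub moves are used. The move depends only on the instructed sub-goal, and there are four sub-goals, so exactly one of them produces move 0. Rooms A and B thus instruct the same sub-goal, and they accept the same literals.

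Call a variable *ambiguous* if both its literals are accepted. Let $\lambda$ be the probability that a uniform endpoint of a uniform edge is ambiguous. Then $\ell_B\ge\lambda/2$. Let $w_\alpha$ be the accepted sign of $\alpha$ when there is exactly one, and let it be arbitrary otherwise. A clause that $w$ violates and that has no ambiguous variable has no accepted literal. The edge of the drawn clause is uniform, so it has an ambiguous endpoint with probability at most $2\lambda$. Hence $\ell_A\ge\frac12(\operatorname{viol}(w)-2\lambda)$, and $\ell\ge\frac12\operatorname{viol}(w)$.

To attain the minimum, let sub-goal $r$ produce hub move $r$. Instruct $r$ in room C$_r$ and 0 in rooms A and B. Under sub-goal 0, go to arm $z$ and accept exactly the true literals of a maximising $w$. Choose a true literal at a clause when there is one, and the false literal at a variable state. ∎

### E.2 Indistinguishability

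Draw the edges independently and uniformly. Given the graph, consider two laws for a sign vector $y$.

- Under the *planted* law, $y_j=w_{\alpha_j}w_{\alpha_j'}$ for a uniform $w$. Then $\operatorname{sat}(y)=1$.
- Under the *null* law, $y$ is uniform conditionally on $\operatorname{sat}(y)\le\frac12$.

**Lemma E.2.** *If $N\epsilon^2\le n/8$, the joint laws of the graph and $N$ outcomes of an arm, under the planted and the null law, are within total variation distance $0.1$.*

*Proof.* For any graph, Hoeffding's inequality and a union bound show that a uniform $y$ has $\operatorname{sat}(y)>\frac12$ with probability at most $4^ne^{-m/8}<0.002$. At this cost in total variation, we may replace the null law by the uniform law.

The edge indices of the outcomes are uniform and independent of the graph and of $y$. Condition on them, and let edge $j$ occur $N_j$ times. Let $Q_j^\pm$ be the law of the signs observed on edge $j$ when $y_j=\pm1$. Write $Q_j^\pm=(1\pm g_j)\bar Q_j$, where $\bar Q_j$ is the average of the two laws. Then $\bar Q_jg_j=0$, and

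$$r_j:=\bar Q_j(g_j^2)=\frac12\sum\frac{(Q_j^+-Q_j^-)^2}{Q_j^++Q_j^-}\le\sum\Big(\sqrt{Q_j^+}-\sqrt{Q_j^-}\Big)^2=2-2(1-\epsilon^2)^{N_j/2}\le2N_j\epsilon^2 .$$

So $r:=\sum_jr_j\le n/4$. Also $r_j\le1$, because $|g_j|\le1$.

The likelihood ratio of the planted law to the uniform law is $\mathbb E_w\prod_j(1+w_{\alpha_j}w_{\alpha_j'}g_j)$. Let $w'$ be an independent copy of $w$. Let $X$ and $X'$ be the averages of $w_\alpha w'_\alpha$ over the two sides of the graph. They are independent averages of $n$ uniform signs. Squaring the ratio and averaging over the observations and then over the edges gives

$$1+\chi^2=\mathbb E\prod_j(1+r_jXX')\le\mathbb Ee^{rXX'}\le\mathbb Ee^{r^2X^2/(2n)}.$$

With $Z$ an independent standard Gaussian, the last expression equals

$$\mathbb Ee^{rXZ/\sqrt n}\le\mathbb Ee^{r^2Z^2/(2n^2)}=(1-r^2/n^2)^{-1/2}<1.033 .$$

The total variation distance is therefore at most $\frac12\sqrt{0.033}+0.002<0.1$. ∎

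### E.3 Proof of Theorem 4.3

**A basic bound.** Suppose that $\epsilon^2\le D_0/(32\kappa K)$. Under $\mathbb P_0$, draw the graph and then give the arms independent null vectors. Let $T_z$ count the episodes whose pair selects $z$, and let $N_z$ count the outcomes drawn from $z$. Choose an arm $z$ with $\mathbb E_0T_z\le K/d_0$. Then $\mathbb E_0N_z\le\kappa K/d_0$.

Put $N=\lfloor4\kappa K/d_0\rfloor$ and $E=\{T_z\le K/2,\ N_z\le N\}$. Since $d_0\ge32$, Markov's inequality gives $\mathbb P_0(E)\ge\frac12$.

Let $\mathbb P_1$ differ from $\mathbb P_0$ only in that $y^z$ is planted. The event $E$ depends on arm $z$ only through its first $N$ outcomes, because $E$ fails as soon as another one is drawn. Given the graph, all other randomness is independent of this arm and has the same law under both measures. Since $N\epsilon^2\le n/8$, Lemma E.2 gives $\mathbb P_1(E)\ge0.4$.

Under $\mathbb P_1$, Lemma E.1 shows that a pair selecting another arm loses at least $\kappa\epsilon/96$. Hence some instance in the support of $\mathbb P_1$ has

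$$\mathbb E[R^h(K)]\ge0.4\cdot\frac K2\cdot\frac{\kappa\epsilon}{96}=\frac{\kappa\epsilon K}{480}.\tag{15}$$

We use this argument three times. A case with $\kappa=0$ claims nothing and is skipped.

**The term $D_0$.** Take $\kappa=\bar f$ and $\epsilon=1$. Planted instances have $v^*=1$, so $u=\Delta=0$. The regret of each episode is non-negative, so we may apply Eq. (15) to the first $\min\{K,\lfloor D_0/(32\bar f)\rfloor\}$ episodes. Since $D_0/(32\bar f)\ge2$, this gives $c\min\{\bar fK,D_0\}$.

**The term $\sqrt{\bar\Delta D_0K}$.** Take $\kappa=\bar\Delta$ and $\epsilon^2=\min\{1,D_0/(32\kappa K)\}$. Then $\Delta\le u\le f\le\bar\Delta$, and Eq. (15) gives $c\min\{\bar\Delta K,\sqrt{\bar\Delta D_0K}\}$.

**The term $\sqrt{\bar ud_0K}$.** Take $\kappa=\bar u$ and $\epsilon^2=\min\{1,d_0/(128\kappa K)\}$. Change the arms so that they lead directly to sub-goal 0 or sub-goal 3. The probability of sub-goal 0 is $\frac12$ for a null arm and $\frac{1+\epsilon}2$ for a planted arm.

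A pair that uses the correct hub moves, rejects all literals and selects the best arm is optimal among all policies. Thus $\Delta=0$ and $u\le f\le\bar u$. Selecting a null arm loses at least $\kappa\epsilon/24$. The two laws of $N$ outcomes satisfy $\chi^2=(1+\epsilon^2)^N-1\le e^{1/32}-1$, so their total variation distance is below $0.1$. The argument for Eq. (15) gives $c\min\{\bar uK,\sqrt{\bar ud_0K}\}$.

**Combining the cases.** If $\bar fK\le D_0$, the first case proves the theorem. Otherwise the first case gives $cD_0$. If $\sqrt{\bar\Delta D_0K}>D_0$, then $\bar\Delta K>D_0$, and the second case gives $c\sqrt{\bar\Delta D_0K}$. If $\sqrt{\bar ud_0K}>D_0$, then $\bar uK>d_0$, and the third case gives $c\sqrt{\bar ud_0K}$. So the largest of the three terms is attained up to a constant, and it is at least a third of their sum. ∎

### E.4 Proof of Theorem 4.4

Take a 3-CNF formula with at most $N$ variables and at most $N$ clauses, where $N\ge2$. Build one test MDP without the tree and the chain. When it does not go to the hub, $s_A$ leads to a uniform clause, where the agent chooses one of the clause's literals. Likewise, $s_B$ leads to a uniform variable. The rest is as in Appendix E.1, with $H_l=4$.

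The first room leads to the goal with probability $1-f$. Otherwise it leads to a sequence of $\lceil12N\ln(2/\gamma)\rceil$ *rounds*. A round consists of a dispatcher with no direct route to the goal (that is, $\kappa=1$) and five test rooms. Safe sub-goals lead to the next round, or to the goal after the last round. Choose $H_h$ so that all rounds fit. The decomposition has polynomial size, and $v^\circ=1-f$ because $f\le\frac12$.

If the formula is satisfiable, the pair described at the end of the proof of Lemma E.1 passes every round surely. Hence $v^*=1$.

If the formula is unsatisfiable, consider any pair and any round. The argument of Lemma E.1 leaves three possibilities: a room uses an incorrect hub move, a variable is ambiguous, or a clause has no accepted literal. In each case $\ell\ge1/(2N)$, so the round ends in the trap with probability at least $1/(12N)$. Every pair therefore passes all rounds with probability at most $\gamma/2$.

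Simulate the algorithm for $K=P(\text{size})$ episodes. For each of its pairs, compute by backward induction the probability of passing all rounds. Let $Z$ be the largest of these probabilities, and accept the formula if $Z>\gamma/2$.

An unsatisfiable formula is never accepted. For a satisfiable formula, $R^h(K)\ge fK(1-Z)$, so the regret assumption gives $\mathbb EZ\ge\gamma$. Hence $\mathbb P(Z>\gamma/2)\ge\gamma/2$. Repeating the simulation a constant number of times places 3-SAT in RP. ∎
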